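\documentclass[reqno]{amsart}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=3cm]{geometry}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\Diag}{Diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\KL}{KL}
\newcommand{\dd}{\mathrm d}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\M}{\mathcal M}
\newcommand{\eps}{\varepsilon}
\allowdisplaybreaks

\title[Detecting an additional diffusion factor]{Minimax rates for detecting an additional factor in factor analysis for diffusion processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the latent factor model for diffusion processes of Kusano and Uchida, the factors may outnumber the Wiener processes that drive them. Some factors then have differentiable paths and leave no trace in the quadratic variation. We determine how large the stationary variance of an additional factor must be for some test to detect it from $n$ equally spaced observations on $[0,T]$, where $n\ge T\ge2$. Suppose that the number of variables is fixed, the drifts are Lipschitz and uniformly dissipative, the leading factors have nondegenerate noise, and each of two groups of variables loads on all factors. Then the minimax rate is $n^{-1/2}+(T\log T)^{-1/2}$, so taking more than $\log T$ observations per unit time does not improve it. The lower bound $(T\log T)^{-1/2}$ holds even under continuous observation, and the rate is attained by an explicit eigenvalue test. The rate becomes $n^{-1/2}+T^{-1}$ if the factor drift is affine, and $T^{-1/2}$ if the nondegeneracy condition is dropped.
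\end{abstract}

\maketitle

\section{Introduction}
Let a $p$-dimensional process $\{X_t\}_{t\ge0}$ be observed at the times $0,h,\dots,nh$, and put $T=nh$. In the factor model of Kusano and Uchida \cite{KU},
\begin{equation}\label{model}
X_t=\Lambda f_t+e_t,
\end{equation}
where the $k$ common factors $f_t$ and the $p$ unique factors $e_t$ are unobserved. They start from nonrandom points and solve
\begin{align}
\dd f_t&=b(f_t)\,\dd t+S\,\dd W_t,\label{sdef}\\
\dd e^{(i)}_t&=B_i(e^{(i)}_t)\,\dd t+\sigma_i\,\dd\bar W^{(i)}_t\qquad(i=1,\dots,p).\label{sdee}
\end{align}
Here $W$ and $\bar W$ are independent standard Wiener processes of dimensions $r$ and $p$, the matrix $S$ is $k\times r$, and the first $k$ rows of $\Lambda\in\R^{p\times k}$ form the identity matrix. All coefficients are unknown. Write
\[
\Sigma_{ff}=SS^\top,\qquad \Sigma=\Lambda\Sigma_{ff}\Lambda^\top+\Diag(\sigma_1^2,\dots,\sigma_p^2).
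\]

In \cite{KU}, the hypothesis $k=k^*$ is tested by fitting a $k^*$-factor structure to the realised covariance matrix, which estimates $\Sigma$ at the rate $\sqrt n$ when $nh^2\to0$. Theorems 4 and 8 of that paper show that the test is consistent. They assume, as condition [C4], that $\Sigma$ differs from its best $k^*$-factor approximation. The model, however, does not require $r\ge k$. If $r=k^*<k$, some linear combinations of the factors have differentiable paths. We call them smooth factors. They may account for much of the variation of $X$, although $\Sigma$ is the sum of a diagonal matrix and a matrix of rank at most $k^*$.

We ask how far the consistency results of \cite{KU} can be extended when any test is allowed. The size of an additional factor is measured by the $(k^*+1)$-th largest eigenvalue of the stationary covariance matrix of $f$. We work with fixed $p$, Lipschitz and uniformly dissipative drifts, $k^*$ eigenvalues of $\Sigma_{ff}$ bounded away from zero, and two groups of variables that each load on all factors. For $h\le1$ and $T\ge2$, we prove that the smallest uniformly detectable size is of the order
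\[
\frac1{\sqrt n}+\frac1{\sqrt{T\log T}}.
\]
The effective sample size is therefore $\min(n,T\log T)$. Under the condition $nh^2\to0$ of \cite{KU} we have $n/T^2\to\infty$, so the second term dominates. That term is caused by nonlinearity: for an affine drift $b$ it is replaced by $T^{-1}$.

The logarithm has a simple source. Let a smooth factor be driven by $\sin(\omega U_t)$, where $U$ is one of the other factors. On time scales longer than $\omega^{-2}$ it behaves like a factor with a Wiener process of its own, so about $T\omega^2$ increments carry information about it. Its dependence on $U$ is damped exponentially in $\omega^2$, because $U$ is seen only through noise. The smallest frequency that hides this dependence has $\omega^2$ of the order $\log T$. The main work in the paper is to show that no other drift in the class hides a factor better, even with several smooth factors, feedback and non-reversible dynamics.

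Earlier work on the number of factors in high frequency data has concentrated on the diffusion matrix. A\"it-Sahalia and Xiu \cite{AX} use its principal components when $p$ is large, and Kusano and Uchida \cite{KU2} extend the test of \cite{KU} to structural equation models. Jacod and Podolskij \cite{JP}, Rei\ss{} and Winkelmann \cite{RW} and Steck \cite{St} test the rank of the spot covariance matrix, and \cite{RW} also gives optimal detection rates. These methods count Wiener processes and are not designed to find smooth factors. Bai and Ng \cite{BN} distinguish the number of factors from the number of shocks in large linear panels. Diffusions with smooth coordinates have been studied with a known state dimension and a parametric drift; see, for example, \cite{DS,IBG}. We know of no earlier detection rate for \eqref{model}--\eqref{sdee} that allows smooth factors.

Several of our tools are borrowed. That a rapidly oscillating additive functional acts as a new noise is a basic fact of homogenization \cite{Bh}, and its effect on the choice of sampling interval was studied by Pavliotis and Stuart \cite{PS}. The lower bound uses the second moment method \cite{IS}. Our test combines the classical rank constraint on off-diagonal covariance blocks \cite{AR,DSS} with a kernel cross-covariance matrix of the kind used in \cite{Gr,LS}. Lemma 5 uses the shift coupling of Wang \cite{Wa}.

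Section 2 defines the classes of models and the minimax rate. Section 3 states the lower bound, the test and the resulting rates. Section 4 describes the examples behind the lower bounds, and Section 5 contains the proofs.

\section{Notation and assumptions}
For a matrix $M$, let $\|M\|$ be the operator norm and $s_j(M)$ the $j$-th largest singular value. For symmetric $M$, let $\lambda_j(M)$ be the $j$-th largest eigenvalue. For a random vector $\xi$, put $\|\xi\|_q=(\E|\xi|^q)^{1/q}$. The Kullback--Leibler and chi-squared divergences are written $\KL$ and $\chi^2$. As in \cite{KU}, $C^4_\uparrow$ consists of the $C^4$ functions whose derivatives up to order four grow at most polynomially.

Fix an integer $k^*\ge1$, a number $K\ge2$ and a splitting $p=p_1+p_2$ with $p_1,p_2\ge k^*+1$. Let $Y_t$ consist of the first $p_1$ coordinates of $X_t$ and $Z_t$ of the last $p_2$. The corresponding blocks of $\Lambda$ are $\Lambda_Y$ and $\Lambda_Z$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $p$ and $K$ and may change from line to line.

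We use the following assumptions.
\begin{enumerate}
\item[\textbf{[D1]}]
(a) Each function $g$ among $b,B_1,\dots,B_p$ belongs to $C^4_\uparrow$ and satisfies $|g(0)|\le K$ and
\[
|g(x)-g(y)|\le K|x-y|,\qquad \langle g(x)-g(y),x-y\rangle\le-|x-y|^2/K .
\]
(b) $\|\Lambda\|,\|S\|,|f_0|,|e_0|\le K$, and $1/K\le\sigma_i\le K$ for all $i$.
\item[\textbf{[D2]}] $k^*\le k\le\min(p_1,p_2)$ and $s_k(\Lambda_Z)\ge1/K$.
\item[\textbf{[D3]}] $\lambda_{k^*}(\Sigma_{ff})\ge1/K$.
\end{enumerate}
Let $\M$ be the class of models \eqref{model}--\eqref{sdee} that satisfy [D1]--[D3], with any $r$. Let $\M_{\rm aff}$ be the subclass in which $b$ is affine, and $\M_{\rm all}$ the larger class defined by [D1] and [D2] alone.

Under [D1], $f$ has a unique invariant distribution (Lemma 2). Denote its covariance matrix by $V$. The testing problem is
\[
H_0:\ k=k^*\qquad\text{against}\qquad H_1(\eps):\ k>k^*\ \text{ and }\ \lambda_{k^*+1}(V)\ge\eps .
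\]
Fix $\alpha\in(0,1/2)$. For a class $\mathcal C$, let $\eps^*(\mathcal C)$ be the infimum of the $\eps>0$ for which some test based on $X_0,X_h,\dots,X_{nh}$ has both error probabilities at most $\alpha$, uniformly over $\mathcal C$.

\begin{remark}
[D1] takes the place of the moment and ergodicity assumptions of \cite{KU} and makes the mixing time uniform. It puts no uniform bound on derivatives of order two or more. [D2] is a quantitative form of the requirement of two disjoint full rank blocks in the identification condition of Anderson and Rubin \cite{AR}. [D3] concerns only the first $k^*$ eigenvalues, so the additional factors may be smooth or not. The singular values of $\Lambda$ lie in $[1,K]$, so $\lambda_{k^*+1}(V)$ is comparable to the corresponding eigenvalue for the common component $\Lambda f_t$.
\end{remark}

\section{Main theorems}
\subsection{Ergodic case}
The first theorem limits every test, however often $X$ is observed.

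\begin{theorem}
There is a model $M_0\in\M$ with $k^*$ factors that has the following property. For every $\eta\in(0,1)$ there is $c_\eta>0$ such that, for every $T\ge2$, some model $M_T\in\M$ with $k^*+1$ factors satisfies
\[
\lambda_{k^*+1}(V)\ge\frac{c_\eta}{\sqrt{T\log T}},
\]
while the laws of $\{X_t\}_{0\le t\le T}$ under $M_0$ and $M_T$ are at total variation distance at most $\eta$. The factor drift $b$ of $M_T$ is analytic. As $T\to\infty$, the function $b(x)+x$ and each of its derivatives tend to zero uniformly.
\end{theorem}

\begin{remark}
Only two models are compared, so the bound is not caused by ignorance of the coefficients. By the last assertion, it also survives uniform bounds on any fixed number of derivatives of the drift.
\end{remark}

Next we construct a test. Let $\tau\le1$ be a positive multiple of $h$, let $N=\lfloor T/\tau\rfloor$, and let $\gamma>0$. With $\bar Z=N^{-1}\sum_{j=0}^{N-1}Z_{j\tau}$, set
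\begin{align*}
\hat Q&=\frac1{N\tau}\sum_{j=1}^N(Z_{j\tau}-Z_{(j-1)\tau})(Y_{j\tau}-Y_{(j-1)\tau})^\top,\\
\hat H&=\frac1{N^2}\sum_{i,j=0}^{N-1}(Z_{i\tau}-\bar Z)(Z_{j\tau}-\bar Z)^\top\exp(\gamma Y_{i\tau}^\top Y_{j\tau}).
\end{align*}
The first matrix is a block of the realised covariance at lag $\tau$. The second collects the covariances between $Z$ and all monomials in $Y$. The test statistic is
\[
R_n=\lambda_{k^*+1}\Bigl(\frac T\tau\,\hat Q\hat Q^\top+T\hat H\Bigr)^{1/2}.
\]

\begin{theorem}
There are positive constants $\gamma,C_1,C_2$ depending only on $(p,K)$, and $C_3,T_0$ depending only on $(p,K,\alpha)$, with the following property. Let $h\le1$ and $T\ge T_0$, and let $\tau$ be the smallest multiple of $h$ that is at least $C_1/\log T$. For every model in $\M$, the test with rejection region $\{R_n>C_2/\alpha\}$ rejects with probability at most $\alpha$ under $H_0$, and with probability at least $1-\alpha$ under $H_1(\eps)$, where
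\[
\eps=C_3\Bigl(\frac1{\sqrt n}+\frac1{\sqrt{T\log T}}\Bigr).
\]
\end{theorem}

\begin{remark}
The test does not estimate the drifts and does not need $nh^2\to0$. Its tuning constants depend on $K$. They are chosen to prove the rate, and the critical value is conservative.
\end{remark}

The next theorem gives the minimax rate. It also shows how the rate changes when the class is made smaller or larger.

\begin{theorem}
For all $h\le1$ and $T\ge2$,
\[
\eps^*(\M)\asymp\frac1{\sqrt n}+\frac1{\sqrt{T\log T}},\qquad
\eps^*(\M_{\rm aff})\asymp\frac1{\sqrt n}+\frac1T,\qquad
\eps^*(\M_{\rm all})\asymp\frac1{\sqrt T}.
\]
Here $\asymp$ means that the ratio lies between two positive constants depending only on $(p,K,\alpha)$.
\end{theorem}

\subsection{Non-ergodic case}
Following \cite{KU}, this name refers to the case where $T$ is fixed and $h\to0$. Here no test is consistent even against a smooth factor of fixed size. Hence [C4] cannot be removed from \cite[Theorem 8]{KU} by changing the test.

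\begin{theorem}
There are models $M_0,M_1\in\M_{\rm aff}$ satisfying $H_0$ and $H_1(1/12)$, respectively, with the following property. For every $T>0$, any test based on $\{X_t\}_{0\le t\le T}$ that has level $\alpha$ under $M_0$ has power at most $1-e^{-3T/2}/4$ under $M_1$.
\end{theorem}

\section{Example}
\subsection{Model}
Let $J=3$ if $p\ge3(k^*+1)$, and $J=2$ otherwise. Choose disjoint sets $I_1,\dots,I_{k^*+1}\subset\{1,\dots,p\}$ of size $J$ such that $I_j$ contains $j$ and $p_1+j$. The $j$-th factor has loading one on the variables in $I_j$ and zero on the others. All processes start at zero, and
\[
\dd e^{(i)}_t=-e^{(i)}_t\dd t+\dd\bar W^{(i)}_t\quad(i\le p),\qquad
\dd U^{(j)}_t=-U^{(j)}_t\dd t+\dd W^{(j)}_t\quad(j\le k^*).
\]
Write $U=U^{(1)}$ and let $0<\varsigma\le1$. The null model has the $k^*$ factors $(\varsigma U,U^{(2)},\dots,U^{(k^*)})$. The alternative has one more factor $v$, given by
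\[
\dd v_t=\{\phi(U_t)-v_t\}\,\dd t+\sigma_0\,\dd W^{(k^*+1)}_t .
\]

Suppose that $\phi\in C^4_\uparrow$, $\phi(0)=0$, $|\phi'|\le\varsigma$ and $0\le\sigma_0\le1$. The Jacobian of the factor drift is $-I$ plus one off-diagonal entry of modulus at most one, so [D1] holds with $K=2$. The columns of $\Lambda_Z$ are orthogonal and have norm at least one, so [D2] holds. If $\varsigma=1$, then [D3] holds as well. When $J=3$, the null model also satisfies the identification condition of \cite{AR}.

For $0<\eps\le1$ we use four choices.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ccccl}
\hline
 & $\varsigma$ & $\phi(x)$ & $\sigma_0$ & class\\\hline
(I) & $1$ & $0$ & $\sqrt\eps$ & $\M_{\rm aff}$\\
(II) & $1$ & $\sqrt\eps\,x$ & $0$ & $\M_{\rm aff}$\\
(III) & $1$ & $\sqrt\eps\,\omega\sin(\omega x)$ & $0$ & $\M$\\
(IV) & $\sqrt\eps$ & $\sqrt\eps\,\sin x$ & $0$ & $\M_{\rm all}$\\\hline
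\end{tabular}
\end{center}
In (III) we take $T\ge2$ and $\omega^2=20\log T$, and we require $\sqrt\eps\,\omega^2\le1$.

\subsection{Result}
In (II)--(IV) the null model and the alternative have the same matrix $\Sigma$, so the limit of the realised covariance does not separate them. We now check that the additional factor nevertheless has size of the order $\eps$.

In the stationary regime with $\sigma_0=0$, we have $\Cov(U_0,U_t)=e^{-|t|}/2$ and $v_0=\int_0^\infty e^{-t}\phi(U_{-t})\dd t$. Hence
\[
\Var(v_0)=\int_0^\infty e^{-t}\Cov(\phi(U_0),\phi(U_t))\,\dd t,\qquad \Cov(U_0,v_0)=\tfrac14\E\phi'(U_0).
\]
In (II) these equal $\eps/4$ and $\sqrt\eps/4$. For $\phi(x)=a\sin(\omega x)$, the covariance in the integrand is $a^2e^{-\omega^2/2}\sinh(\omega^2e^{-t}/2)$, and so
\[
\Var(v_0)=\frac{a^2}{\omega^2}\bigl(1-e^{-\omega^2/2}\bigr)^2,\qquad \Cov(U_0,v_0)=\frac{a\omega}4e^{-\omega^2/4}.
\]
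The smaller eigenvalue of the covariance matrix of $(\varsigma U_0,v_0)$ is at least its determinant divided by its trace. The other eigenvalues of $V$ equal $1/2$. In (I), $V$ is diagonal and $\Var(v_0)=\eps/2$. Using $\omega^2\ge20\log2$ in (III), we obtain
\begin{equation}\label{signal}
\lambda_{k^*+1}(V)\ \ge\ \frac\eps2,\quad\frac\eps{12},\quad\frac\eps2,\quad\frac\eps{20}\qquad\text{in (I), (II), (III), (IV), respectively.}
\end{equation}

\section{Proofs}
We begin with the lower bounds. For the models of Section 4, let $P_0$ and $P_1$ be the laws of $\{X_t\}_{0\le t\le T}$ under the null model and the alternative. Let $P_0^n$ and $P_1^n$ be the laws of the discrete sample.

\begin{lemma}
In the four cases of Section 4,
\begin{align*}
&\text{(I)}\quad \KL(P_1^n\|P_0^n)\le3n\eps^2,
&&\text{(III)}\quad \log\{1+\chi^2(P_1\|P_0)\}\le27\eps+1440\,\eps^2T\log T,\\
&\text{(II)}\quad \KL(P_0\|P_1)\le\tfrac34\eps T,
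&&\text{(IV)}\quad \log\{1+\chi^2(P_1\|P_0)\}\le77\eps^2T .
\end{align*}
\end{lemma}

\begin{proof}
Put $m_t=(1-e^{-2t})/2$. In (I), the vectors $X_{ih}-e^{-h}X_{(i-1)h}$ are independent with law $N_p(0,m_h\Sigma)$. The alternative changes one eigenvalue of $\Sigma$ from $1$ to $1+J\eps$ and keeps the eigenvectors. The divergence is therefore $\frac n2\{J\eps-\log(1+J\eps)\}\le3n\eps^2$.

Now let $\sigma_0=0$. The path $\tilde X_t=X_t+\int_0^tX_s\dd s$ is a one-to-one function of the path of $X$, and
\[
\tilde X^{(i)}_t=\varsigma W^{(1)}_t+\bar W^{(i)}_t\quad(i\in I_1),\qquad
\tilde X^{(i)}_t=\int_0^t\phi(U_s)\dd s+\bar W^{(i)}_t\quad(i\in I_{k^*+1}).
\]
The null model corresponds to $\phi=0$. The remaining coordinates are independent of these and have the same law in both models. Given $W^{(1)}$, the two laws differ by a deterministic shift of $J$ Wiener processes. Hence $\KL(P_0\|P_1)\le\frac J2\int_0^T\E\phi(U_t)^2\dd t$, which proves (II).

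Let $\phi(x)=a\sin(\omega x)$. The likelihood ratio $\dd P_1/\dd P_0$ is the average of the Cameron--Martin density of this shift over the conditional law of $W^{(1)}$ given $(\tilde X^{(i)})_{i\in I_1}$. Squaring and integrating gives
\[
1+\chi^2(P_1\|P_0)=\E\exp\Bigl(J\int_0^T\phi(U_t)\phi(U_t')\,\dd t\Bigr),
\]
where $U$ and $U'$ are driven by two conditionally independent copies of $W^{(1)}$. The process
\[
W^{(1)}-\frac{\varsigma}{1+J\varsigma^2}\sum_{i\in I_1}\tilde X^{(i)}
\]
is a Wiener process with variance $1/(1+J\varsigma^2)$, independent of $(\tilde X^{(i)})_{i\in I_1}$. The two copies are thus standard Wiener processes with correlation $\rho=J\varsigma^2/(1+J\varsigma^2)\le3/4$. It follows that $\omega(U\pm U')=\nu_\pm U^\pm$, where $U^+$ and $U^-$ are independent copies of $U$ and $\nu_\pm^2=2(1\pm\rho)\omega^2\ge\omega^2/2$. With $\Xi_\pm=\int_0^T\cos(\nu_\pm U^\pm_t)\dd t$, we get
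\[
1+\chi^2(P_1\|P_0)=\E e^{Ja^2\Xi_-/2}\ \E e^{-Ja^2\Xi_+/2}.
\]

For $s\le t$, the conditional mean of $\cos(\nu U_t)$ given the past up to time $s$ is
\[
\cos(\nu e^{-(t-s)}U_s)\,e^{-\nu^2m_{t-s}/2}.
\]
By It\^o's formula and Fubini's theorem, $\Xi_\pm-\E\Xi_\pm$ is a stochastic integral over $[0,T]$. With $\nu=\nu_\pm$, its integrand is bounded by
\[
\int_0^\infty\nu e^{-t}e^{-\nu^2m_t/2}\dd t=\nu\int_0^1e^{-\nu^2(1-y^2)/4}\dd y\le\frac4\nu .
\]
Thus $\E e^{\lambda(\Xi_\pm-\E\Xi_\pm)}\le\exp(16\lambda^2T/\omega^2)$ for real $\lambda$, and
\begin{equation}\label{chi}
\log\{1+\chi^2(P_1\|P_0)\}\le\frac32a^2\int_0^T\bigl(e^{-(1-\rho)\omega^2m_t}-e^{-(1+\rho)\omega^2m_t}\bigr)\dd t+\frac{72a^4T}{\omega^2}.
\end{equation}
In (III), $a^2=\eps\omega^2$. Since $m_t\ge\frac25\min(t,1)$, the integral is at most $10/\omega^2+Te^{-\omega^2/10}=10/\omega^2+1/T$. In (IV), $a^2=\eps$ and $\omega=1$, and the integral is at most $\rho T\le3\eps T$. Substitution in \eqref{chi} gives both bounds.
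\end{proof}

\begin{proof}[Proof of Theorem 1]
Use (III) with $\eps=2c_\eta(T\log T)^{-1/2}$. The function $(\log T)^{3/4}T^{-1/4}$ is bounded, so $\sqrt\eps\,\omega^2\le1$ for all $T\ge2$ when $c_\eta$ is small. The eigenvalue bound is \eqref{signal}. By Lemma 1, $\chi^2(P_1\|P_0)$ tends to zero with $c_\eta$, uniformly in $T\ge2$, and hence so does the total variation distance. Finally, $\sup|\phi^{(j)}|=\sqrt\eps\,\omega^{j+1}\to0$ as $T\to\infty$ for each $j\ge0$.
\end{proof}

We turn to the test. Let $\zeta=(f,e)$. Its drift satisfies the two inequalities displayed in [D1](a).

\begin{lemma}
Under [D1], the following hold.
\begin{enumerate}
\item[(a)] Two solutions driven by the same Wiener processes satisfy $|\zeta_t-\zeta'_t|\le e^{-t/K}|\zeta_0-\zeta_0'|$. The same is true for $f$ alone.
\item[(b)] There is a unique invariant law $\pi$, under which $f,e^{(1)},\dots,e^{(p)}$ are independent. For some $\kappa=\kappa(p,K)>0$, both the given solution and the stationary solution satisfy $\sup_t\E e^{8\kappa|\zeta_t|^2}\le C$.
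\item[(c)] $\Var_\pi(g)\le C\int|\nabla g|^2\dd\pi$ for every polynomial $g$.
\item[(d)] Let $F$ take values in a Hilbert space and satisfy $|F(x)-F(y)|\le L|x-y|e^{\kappa(|x|^2+|y|^2)}$. Then, for $0<\tau\le1$,
\[
\E\Bigl|\frac1N\sum_{j=0}^{N-1}F(\zeta_{j\tau})-\int F\dd\pi\Bigr|^2\le\frac{CL^2}{N\tau}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) follows by differentiating $|\zeta_t-\zeta'_t|^2$. For small $\kappa$, the generator $\mathcal L$ satisfies $\mathcal Le^{8\kappa|x|^2}\le C-e^{8\kappa|x|^2}$. This gives the moment bounds and the existence of invariant laws for $f$ and each $e^{(i)}$. Their product is invariant for $\zeta$, and uniqueness follows from (a).

Let $\mathcal P_t$ be the transition semigroup and $\mathcal S$ the diffusion coefficient of $\zeta$. By (a), $|\nabla\mathcal P_tg|\le e^{-t/K}\mathcal P_t|\nabla g|$. It\^o's formula then gives
\[
\Var_\pi(g)=\int_0^\infty\!\!\int|\mathcal S^\top\nabla\mathcal P_tg|^2\dd\pi\,\dd t\le C\int|\nabla g|^2\dd\pi .
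\]

For (d), assume $\int F\dd\pi=0$ and let $s\le t$. Start $\zeta'$ at time $s$ from an independent point with law $\pi$, and drive it by the same Wiener processes as $\zeta$. Then $F(\zeta'_t)$ is centred and independent of $\zeta_s$. By (a), (b) and H\"older's inequality,
\[
\E\langle F(\zeta_s),F(\zeta_t)\rangle=\E\langle F(\zeta_s),F(\zeta_t)-F(\zeta_t')\rangle\le CL^2e^{-(t-s)/K}.
\]
Summing over the grid proves (d).
\end{proof}

Define $\Phi(y)\in\ell^2$ to have the coordinates $(\gamma^{|\mathbf j|}/\mathbf j!)^{1/2}y^{\mathbf j}$, where $\mathbf j$ runs over multi-indices. Then $\langle\Phi(y),\Phi(y')\rangle=e^{\gamma y^\top y'}$, so $\hat H=\hat G\hat G^\top$ with
\[
\hat G=\frac1N\sum_{j=0}^{N-1}(Z_{j\tau}-\bar Z)\Phi(Y_{j\tau})^\top .
\]
We fix $\gamma=\kappa/(K+1)^2$. For the stationary solution, independence shows that the population versions of $\hat Q$ and $\hat G$ are
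\begin{equation}\label{pop}
Q=\tau^{-1}\Lambda_Z\,\E[(f_\tau-f_0)(f_\tau-f_0)^\top]\Lambda_Y^\top,\qquad G=\Lambda_Z\Cov(f_0,\Phi(Y_0)).
\end{equation}
Let $R$ be the $(k^*+1)$-th singular value of the block matrix $(\sqrt{T/\tau}\,Q,\ \sqrt T\,G)$.

\begin{lemma}
Under [D1], if $\tau\le1$ and $T\ge2$, then $\E|R_n-R|\le C_2$ for a constant $C_2=C_2(p,K)$. Under $H_0$, $R=0$.
\end{lemma}

\begin{proof}
We have $|\Phi(y)|^2=e^{\gamma|y|^2}$ and $|\partial_j\Phi(y)|^2=(\gamma+\gamma^2y_j^2)e^{\gamma|y|^2}$, while $|X_t|\le(K+1)|\zeta_t|$. Hence Lemma 2(d) applies with $L\le C$ to $Z$, $\Phi(Y)$ and $Z\Phi(Y)^\top$. Since $N\tau\ge T/2$, this gives $\E\|\hat G-G\|\le CT^{-1/2}$.

Write $\hat Q=N^{-1}\sum_{j=1}^N\xi_j$, where $\xi_j$ is $\tau^{-1}$ times the $j$-th product of increments, and put $F(x)=\E[\xi_1\mid\zeta_0=x]$. For the solution started at $x$ we have $\|\zeta_\tau-x\|_4\le C\sqrt\tau(1+|x|)$. The martingale differences $\xi_j-F(\zeta_{(j-1)\tau})$ therefore have bounded second moments. By Lemma 2(a), the increments over $[0,\tau]$ of the solutions started at $x$ and $y$ differ by at most $K\tau|x-y|$. Hence
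\[
\|F(x)-F(y)\|\le C\sqrt\tau\,|x-y|(1+|x|+|y|).
\]
Lemma 2(d) with $L=C\sqrt\tau$ now gives $\E\|\hat Q-Q\|^2\le C/N\le C\tau/T$.

Weyl's inequality for singular values proves the first assertion. The second follows from \eqref{pop}, because $\Lambda_Z$ has $k^*$ columns under $H_0$.
\end{proof}

It remains to show that a bounded $R$ forces $\lambda_{k^*+1}(V)$ to be small. In Lemmas 4--6, $f$ and $e$ are the stationary solutions, and $d=k^*$. An omitted time index means time zero.

\begin{lemma}
Assume [D1], [D2] and $k>d$. After a rotation and a translation of $\R^k$, we can write $f=(u,w)$ with $u\in\R^d$ and $\E w=0$ so that $\lambda_{d+1}(V)\le\delta^2:=\E|w|^2$. Moreover, there is $C_4=C_4(p,K)$ such that, for every $\beta\ge C_4R/\sqrt T$,
\begin{align}
&\|\E[(w_\tau-w_0)(f_\tau-f_0)^\top]\|\le\beta\tau^{3/2},\label{inc}\\
&|\E[w\,e^{\xi^\top f}]|\le\beta e^{C|\xi|^2}\qquad(\xi\in\mathbb C^k),\label{fock}\\
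&\|\E[wf^\top]\|\le C\beta,\qquad \E[|w|^2;\,|f|>\varrho]\le C\beta e^{-c\varrho^2}\qquad(\varrho>0).\label{tail}
\end{align}
\end{lemma}

\begin{proof}
By \eqref{pop}, the matrix that defines $R$ equals $\Lambda_ZM$ for a matrix $M$ with $k$ rows. By [D2], $s_{d+1}(M)\le KR$. Take the left singular vectors of $M$ as coordinate axes, and let $w$ consist of the last $k-d$ coordinates of $f$, centred. The Courant--Fischer formula gives $\lambda_{d+1}(V)\le\delta^2$. The rows of $M$ that belong to $w$ have norm at most $KR$. Since the original first $k$ rows of $\Lambda_Y$ form the identity, \eqref{inc} follows. We also obtain $|\E[w^{(j)}\Phi(Y)]|\le KR/\sqrt T$ for each $j$.

We prove \eqref{fock} first with $f$ in its original coordinates. Let $e'$ consist of the first $k$ unique factors, so that the first $k$ coordinates of $Y$ are $f+e'$. Put
\[
F_1(\xi)=\E[w^{(j)}e^{\xi^\top f}],\qquad F_2(\xi)=\E e^{\xi^\top e'}.
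\]
By Lemma 2(b), these functions are entire, and $|F_2(\xi)|\le Ce^{C|\xi|^2}$. Expanding the exponential and using the Cauchy--Schwarz inequality,
\[
|F_1(\xi)F_2(\xi)|=|\E[w^{(j)}e^{\xi^\top(f+e')}]|\le KRT^{-1/2}e^{|\xi|^2/(2\gamma)}.
\]
To divide by $F_2$, which may have zeros, fix $\xi$ and restrict both functions to $\{z\xi:|z|\le2\}$. Let $m$ be the maximum of $|F_2|$ on this disc. As $F_2(0)=1$, Jensen's formula shows that the nonnegative function $\log(m/|F_2|)$ has mean at most $\log m$ on the circle $|z|=2$. The Poisson kernel of the point $z=1$ is at most $3$. Since $\log|F_1|$ is subharmonic,
\[
\log|F_1(\xi)|\le\log\max_{|z|=2}|F_1F_2(z\xi)|+3\log m-\log m .
\]
Thus $|F_1(\xi)|\le CRT^{-1/2}e^{C|\xi|^2}$. A rotation and a bounded translation change only the constants, which proves \eqref{fock}.

Cauchy's estimate for the first derivatives in \eqref{fock} gives the first bound in \eqref{tail}. It also gives $\E[|w|^2e^{\xi^\top f}]\le C\beta e^{C|\xi|^2}$ for real $\xi$. The second bound follows by taking $\xi$ equal to $\pm c\varrho$ times a coordinate vector and using Markov's inequality.
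\end{proof}

In the coordinates of Lemma 4, write $b=(b_1,b_2)$, and let $S_1$ and $S_2$ be the corresponding blocks of rows of $S$. The conditions on $b$ and $S$ are unchanged, except that $|b(0)|\le K$ becomes $|b(0)|\le C$. Put $\Gamma=S_1S_1^\top$. The process $u$ need not be Markov, but its density is still regular.

\begin{lemma}
Assume [D1] and $\lambda_d(\Gamma)\ge1/(4K)$. Then $u$ has a continuous density $\mu\le C$. For $\varrho\ge1$ and $|x|,|y|\le\varrho$ with $|x-y|\le1$,
\[
\mu(y)\ge e^{-C\varrho^2},\qquad \mu(x)\le\mu(y)\exp(C\varrho|x-y|^{1/2}).
\]
\end{lemma}

\begin{proof}
For $z\in\R^d$, let $y_t$ solve $\dot y_t=b(f_t+y_t)-b(f_t)+S\theta_t$ on $[0,1]$ with $y_0=0$, where
\[
\theta_t=S_1^\top\Gamma^{-1}\{z-b_1(f_t+y_t)+b_1(f_t)\}.
\]
The first $d$ coordinates of $y_t$ equal $tz$, and Gronwall's inequality gives $|\theta_t|\le C|z|$. The process $f+y$ solves \eqref{sdef} with $W+\int\theta\,\dd t$ in place of $W$. By Girsanov's theorem, for $g\in C_c^\infty(\R^d)$,
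\[
\E[\mathcal E\,g(u_1+z)]=\E g(u_1),\qquad \mathcal E=\exp\Bigl(-\int_0^1\theta^\top\dd W-\frac12\int_0^1|\theta|^2\dd t\Bigr).
\]
For fixed $q\ge2$ we have $\|\mathcal E-1\|_q\le C\sqrt q\,|z|+O(|z|^2)$. Letting $z\to0$ yields
\[
|\E\,\partial_jg(u)|\le C\sqrt q\,\|g(u)\|_{q/(q-1)}.
\]
By duality, the distributional gradient of the law of $u$ is a finite measure whose density with respect to that law has $L^q$ norm at most $C\sqrt q$. Hence $u$ has a density $\mu\in W^{1,1}(\R^d)$. By the chain rule, $F=\mu^{1/q}$ satisfies $\|F\|_{L^q}=1$ and $\|\nabla F\|_{L^q}\le C/\sqrt q$.

Let $q\ge2d$. Morrey's inequality with exponent $2d$ on a ball of radius $2|x-y|$, followed by H\"older's inequality, gives
\begin{equation}\label{morrey}
|F(x)-F(y)|\le Cq^{-1/2}|x-y|^{1-d/q}\qquad(x,y\in\R^d),
\end{equation}
with $C$ independent of $q$. Taking $q=2d$ shows that $\mu$ is continuous and bounded. Since $\E|u|^2\le C$, there is $x_0$ with $|x_0|\le C$ and $\mu(x_0)\ge c$. Now take $q=C'\varrho^2$ with $C'$ large. By \eqref{morrey}, $F\ge1/2$ on the ball of radius $\varrho$, which proves the lower bound. On this ball $|\log\mu(x)-\log\mu(y)|\le2q|F(x)-F(y)|$, and \eqref{morrey} gives the last bound.
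\end{proof}

By \eqref{tail}, $\delta^2\le C\beta$. The next lemma gains the factor $\sqrt\tau$.

\begin{lemma}
In the setting of Lemma 4, assume also [D3]. There is $C_0=C_0(p,K)$ such that
\[
\delta^2\le C\beta\sqrt\tau\qquad\text{whenever }0<\tau\le1\text{ and }0<\beta\le e^{-C_0/\tau}.
\]
\end{lemma}

\begin{proof}
We choose a large integer $m$, a large $L$, a small $\tau_0$ and finally $C_0$, all depending only on $(p,K)$. The constants $c$ and $C$ in Steps 1--3 do not depend on these choices. For $\tau\ge\tau_0$ the claim follows from $\delta^2\le C\beta$. Let $\tau<\tau_0$, and suppose that $\delta^2>km^2\beta\sqrt\tau$. With $D_t=\E|w_t-w_0|^2$, \eqref{inc} gives
\begin{equation}\label{contra}
D_\tau\le k\beta\tau^{3/2}\le\tau\delta^2/m^2,\qquad \beta\sqrt\tau\le\delta^2 .
\end{equation}
Put $\psi(u)=\E[w\mid u]$ and $a=\|\psi(u)\|_2$. We show that $a$ is not too small and that $\psi$ varies slowly. This will contradict \eqref{fock}.

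\emph{Step 1: preliminary bounds.} From $S_2W_\tau=w_\tau-w_0-\int_0^\tau b_2(f_t)\dd t$ we get $\tau\|S_2\|^2\le2D_\tau+C\tau^2\le C\tau^{3/2}$. By [D3] and Weyl's inequality, $\lambda_d(\Gamma)\ge1/(4K)$ for small $\tau_0$, so Lemma 5 applies. Lemma 2(c), applied to $|w|^2$, gives
\begin{equation}\label{four}
\E|w|^4\le\delta^4+C\delta^2\le C\delta^2 .
\end{equation}
By \eqref{tail} and \eqref{contra}, we can take $\varrho=C\sqrt{\log(1/\tau)}$ so that
\begin{equation}\label{cut}
\E[|w|^2;\,|f|>\varrho]\le\tau^2\delta^2 .
\end{equation}
For a function $\vartheta$ on $\R^d$, write $\vartheta_\tau(x)=\tau^{-d/2}\vartheta(x/\sqrt\tau)$. Let $|y|\le\varrho$. By Lemma 5, $\mu(y)\ge\tau^C$. Moreover, $\mu(x)/\mu(y)$ is at most $2$ if $|x-y|\le\tau^{1/4}$, and at most $\tau^{-C}$ for every $x$. Therefore
\begin{equation}\label{schur}
\int|\vartheta_\tau(x-y)|\mu(x)\dd x\le\mu(y)\Bigl\{2\int|\vartheta|+\tau^{-C}\int_{|z|>\tau^{-1/4}}|\vartheta(z)|\dd z\Bigr\}.
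\end{equation}
For $\vartheta$ in a bounded subset of the Schwartz space, the last term in braces tends to zero uniformly as $\tau\to0$.

\emph{Step 2: a lower bound for $a$.} Let $f'=(u',w')$ be the solution started at $(u_0,0)$ and driven by the same $W$. By Lemma 2(a),
\[
|w_t-w_t'|\le e^{-t/K}|w_0|,\qquad |w_t-w_0-w_t'|\le Kt|w_0| .
\]
Since $w'_t$ is a function of $u_0$ and $W$, we have $\E\langle w'_t,w_0\rangle=\E\langle w'_t,\psi(u_0)\rangle$. Hence
\[
\delta^2-\tfrac12D_t=\E\langle w_t,w_0\rangle\le e^{-t/K}\delta^2+(\sqrt{D_t}+Kt\delta)\,a .
\]
For $t\le1$ we have $1-e^{-t/K}\ge t/(2K)$, so Young's inequality gives $t\delta^2\le C(D_t+a^2)$. Take $t=m\tau$. By stationarity and \eqref{contra}, $D_{m\tau}\le m^2D_\tau\le\tau\delta^2$. For large $m$ we conclude that
\begin{equation}\label{large}
\tau\delta^2\le Ca^2/m\le a^2 .
\end{equation}

\emph{Step 3: $\psi$ survives Gaussian smoothing.} Put $g(x)=\psi(x)1_{\{|x|\le\varrho\}}$, and let $\varphi$ be the density of $N_d(0,\Gamma)$. We claim that
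\begin{equation}\label{slow}
\E\langle\psi(u),(\varphi_\tau*g)(u)\rangle\ge a^2/2 .
\end{equation}
Given $f_0=(u,w)$, consider three laws on $\R^d$: the conditional law $\mathsf P$ of $u_\tau$, and
\[
\mathsf P'=N_d(u+\tau b_1(u,0),\tau\Gamma),\qquad \mathsf P''=N_d(u,\tau\Gamma).
\]
A Wiener process plus an adapted drift $\theta$ has relative entropy at most $\frac12\E\int|\theta|^2\dd t$ with respect to Wiener measure \cite[Proposition 1]{Le}. Since $\tau\varrho^2\le1$, on $\{|f_0|\le\varrho\}$ this gives
\[
\KL(\mathsf P\|\mathsf P')\le C\int_0^\tau\E\bigl[|f_t-(u,0)|^2\bigm|f_0\bigr]\dd t\le C\tau(|w|^2+\tau).
\]
On $\{|u|\le\varrho\}$ we have $\KL(\mathsf P'\|\mathsf P'')\le C\tau\varrho^2$. The squared Hellinger distance $\int(\sqrt{\dd\mathsf P}-\sqrt{\dd\mathsf P'})^2$ is at most the relative entropy. By the Cauchy--Schwarz inequality,
\begin{equation}\label{hell}
|\mathsf Pg-\mathsf P'g|^2\le2\KL(\mathsf P\|\mathsf P')\,(\mathsf P|g|^2+\mathsf P'|g|^2),
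\end{equation}
and the same holds for the pair $(\mathsf P',\mathsf P'')$.

By stationarity, $\E\,\mathsf P|g|^2\le a^2$. The density of $\mathsf P''$ at $y$ is at most $C\tau^{-d/2}e^{-c|u-y|^2/\tau}$, and so is that of $\mathsf P'$ when $|u|\le\varrho$. Thus \eqref{schur} gives
\begin{equation}\label{l2}
\E[\mathsf P'|g|^2;\,|u|\le\varrho]\le Ca^2,\qquad \E\,\mathsf P''|g|^2\le Ca^2 .
\end{equation}
Let $\simeq$ mean equality up to an error of at most $C\sqrt\tau\,\delta a+C\sqrt\tau\,\varrho a^2$. By \eqref{cut} and Jensen's inequality, $\|\psi(u)-g(u)\|_2\le\tau\delta$. Therefore
\begin{align*}
a^2&\simeq\E\langle\psi(u),g(u)\rangle=\E\langle w_\tau,g(u_\tau)\rangle\\
&\simeq\E[\langle w_0,g(u_\tau)\rangle;\,|f_0|\le\varrho]=\E[\langle w,\mathsf Pg\rangle;\,|f|\le\varrho]
&&\text{by \eqref{contra}, \eqref{cut}}\\
&\simeq\E[\langle w,\mathsf P'g\rangle;\,|f|\le\varrho]
&&\text{by \eqref{four}, \eqref{hell}, \eqref{l2}}\\
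&\simeq\E[\langle w,\mathsf P'g\rangle;\,|u|\le\varrho]=\E\langle g(u),\mathsf P'g\rangle
&&\text{by \eqref{cut}, \eqref{l2}}\\
&\simeq\E\langle g(u),\mathsf P''g\rangle
&&\text{by \eqref{hell}, \eqref{l2}}\\
&\simeq\E\langle\psi(u),\mathsf P''g\rangle
&&\text{by \eqref{cut}, \eqref{l2}.}
\end{align*}
The equality in the fourth line holds because $\mathsf P'$ depends on $u$ only. By \eqref{large}, the total error is at most $C(m^{-1/2}+\sqrt\tau\varrho)a^2$. This is at most $a^2/2$ for large $m$ and small $\tau_0$. Since $\mathsf P''g=(\varphi_\tau*g)(u)$, \eqref{slow} follows.

\emph{Step 4: removal of high frequencies.} Let $\chi$ be a smooth even function with values in $[0,1]$, supported in the unit ball and equal to one near zero. Define $\varphi^L$ by its Fourier transform $\hat\varphi(\xi)\chi(\xi/L)$, and put $\vartheta=\varphi-\varphi^L$. As $L\to\infty$, $\vartheta\to0$ in the Schwartz space, uniformly over the possible $\Gamma$. By the Cauchy--Schwarz inequality and \eqref{schur}, $\|(\vartheta_\tau*g)(u)\|_2\le a/4$ for large $L$ and small $\tau_0$. Hence \eqref{slow} and Fourier inversion give
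\[
\frac{a^2}4\le\E\langle w,(\varphi^L_\tau*g)(u)\rangle\le\int_{|\xi|\le L/\sqrt\tau}|\hat g(\xi)|\,\bigl|\E[w\,e^{\mathrm i\xi^\top u}]\bigr|\,\dd\xi .
\]
Here $|\hat g|\le\int|g|\,\dd x\le\tau^{-C}a$, because $\mu\ge\tau^C$ on the ball of radius $\varrho$. By \eqref{fock}, $a\le\beta e^{C_5/\tau}$ for some $C_5=C_5(p,K)$. Together with \eqref{contra} and \eqref{large}, this yields
\[
\beta\tau^{3/2}\le\tau\delta^2\le a^2\le\beta^2e^{2C_5/\tau}.
\]
Thus $\beta\ge\tau^{3/2}e^{-2C_5/\tau}>e^{-(2C_5+2)/\tau}$, which is a contradiction for $C_0=2C_5+2$.
\end{proof}

\begin{proof}[Proof of Theorem 2]
Take $C_1=4C_0$ and $C_2$ from Lemma 3. We have $\tau\le\max(h,2C_1/\log T)$, so $\tau\le1$ for large $T_0$. By Lemma 3 and Markov's inequality, the test has level $\alpha$, and it rejects with probability at least $1-\alpha$ whenever $R>2C_2/\alpha$.

Suppose that $k>k^*$ and $R\le2C_2/\alpha$, and put $\beta=2C_2C_4/(\alpha\sqrt T)$. For large $T_0$ we have $\beta\le T^{-1/4}\le e^{-C_0/\tau}$. Lemmas 4 and 6 give
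\[
\lambda_{k^*+1}(V)\le\frac C\alpha\sqrt{\frac\tau T}\le\frac C\alpha\Bigl(\frac1{\sqrt n}+\frac1{\sqrt{T\log T}}\Bigr).
\]
For large $C_3$, such a model does not satisfy $H_1(\eps)$.
\end{proof}

\begin{proof}[Proof of Theorem 3]
In this proof the constants may also depend on $\alpha$. If two laws are at total variation distance less than $1-2\alpha$, no test between them has both errors at most $\alpha$. In (I)--(IV), take $\eps$ to be a small multiple of $n^{-1/2}$, $T^{-1}$, $(T\log T)^{-1/2}$ and $T^{-1/2}$, respectively. Lemma 1, Pinsker's inequality and \eqref{signal} then give all the lower bounds.

For the upper bounds we may assume that $T$ is large, since $H_1(\eps)$ is empty when $\eps$ exceeds a constant. The bound for $\M$ is Theorem 2. For the other two classes, use the same test with $\tau=h$. As above, it suffices to bound $\delta^2$ when $k>k^*$ and $R\le2C_2/\alpha$. Lemma 4 does not use [D3], and \eqref{tail} gives $\delta^2\le CT^{-1/2}$. This settles $\M_{\rm all}$.

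Now let the model belong to $\M_{\rm aff}$, and let $A$ be the Jacobian of $b$. Partition all matrices according to $f=(u,w)$. By \eqref{tail},
\begin{equation}\label{aff}
\|V_{21}\|+\|V_{22}\|\le CT^{-1/2}.
\end{equation}
The Lyapunov equation $AV+VA^\top+SS^\top=0$ gives $\|S_2\|^2\le CT^{-1/2}$, so $\lambda_d(\Gamma)\ge c$ by [D3]. For a unit vector $x=(x_1,0)$, the same equation gives
\[
c\le-2x^\top AVx\le C(x^\top Vx)^{1/2}.
\]
Hence $\|V_{11}^{-1}\|\le C$.

Put $M=(I-e^{hA})/h$. Then $\|M\|\le C$, and $x^\top Mx\ge|x|^2/(2K)$ by Lemma 2(a). Moreover,
\[
h^{-1}\E[(f_h-f_0)(f_h-f_0)^\top]=MV+VM^\top .
\]
By \eqref{inc}, the second block row of this matrix has norm at most $Cn^{-1/2}$. Its $(2,1)$ block, together with \eqref{aff} and $n\ge T$, gives $\|M_{21}V_{11}\|\le CT^{-1/2}$. Hence $\|M_{21}\|\le CT^{-1/2}$. The trace of its $(2,2)$ block now gives
\[
\frac{\delta^2}{K}\le2\tr(M_{22}V_{22})\le\frac C{\sqrt n}+C\|M_{21}\|\,\|V_{12}\|\le C\Bigl(\frac1{\sqrt n}+\frac1T\Bigr).\qedhere
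\]
\end{proof}

\begin{proof}[Proof of Theorem 4]
Use (II) with $\eps=1$, so that $\lambda_{k^*+1}(V)\ge1/12$ by \eqref{signal}. Let $x\ge1/2$ and $y$ be the probabilities that the test accepts under $P_0$ and $P_1$. By Lemma 1 and the data processing inequality,
\[
\tfrac34T\ge x\log\frac xy+(1-x)\log\frac{1-x}{1-y}\ge\frac12\log\frac1y-\log2 .
\]
Thus $y\ge e^{-3T/2}/4$.
\end{proof}

\end{document}
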